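\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\title{Sharp mesh conditions for solving convolution and Laplace equations of the first kind with step functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization, with parameter $a$, of an equation $Ku=f$ on $(0,1)$ in the space of step functions on $n$ equal cells. Let $T=K^*K$ be a convolution whose symbol $w$ is even, bounded, integrable and nonincreasing on $[0,\infty)$. Let $R(a)$ be the derivative of $\log\det(I+T/a)$ with respect to the length of the interval, and let $N(a)=\tr T(T+aI)^{-1}$. We prove that the map from the exact solution to the computed one has norm $\exp\{(1+o(1))R(a)/(2n)\}$ when $N(a)\ll n\ll R(a)$, uniformly in $w$. If $N=o(R)$ as $a\to0$, the method converges for all solutions if and only if $R(a)=O(n)$. If $N\log R=o(R)$, then for each real $C^1$ solution with nonzero slope at an endpoint, convergence turns into blow-up at $R(a)=3n\log n$. For the kernel $e^{-st}$ on $[0,1]^2$ this transition is at $n=\log^2(1/a)/(24(\log\log(1/a))^3)$. For the symbols above, the unregularized method converges for all solutions if and only if $w(2\xi)\ge cw(\xi)$ for some $c>0$ and all $\xi$.
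\end{abstract}

\section{Introduction}
Let $K$ be a bounded operator from $L^2(0,1)$ to a Hilbert space, such as
\be\label{eq}
(Ku)(s)=\int_0^1k(s,t)u(t)\,dt .
\ee
We want to recover $y\perp\mathcal N(K)$ from $f=Ky$. Put $T:=K^*K$, and let $P_n$ be the orthogonal projector onto the space $V_n$ of functions that are constant on $n$ cells of length $h=1/n$. For $n=2^m$ this is the span of the first $2^m$ Haar functions. Tikhonov regularization in $V_n$ returns $S_{n,a}y$, where
\[
S_{n,a}:=(P_nTP_n+aI)^{-1}P_nT,\qquad \Lambda(n,a):=\|S_{n,a}\|.
\]
For injective $K$ we allow $a=0$, with the inverse taken in $V_n$. This gives the least-squares projection method, which is also the Galerkin method for the operator $T$.

Indratno and Ramm \cite{IR} studied an iteration in which the mesh is refined while $a$ decreases. With exact data, and with $KP_n$ as the approximation of $K$, it reads
\be\label{it}
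u_i=qu_{i-1}+(1-q)S_{n_i,a_i}y,\qquad u_0=0,\quad a_i=\alpha_0q^i,\quad 0<q<1 .
\ee
Their question is how to choose $n_i$ from $a_i$, and they point out that their rule may produce large matrices. Their conditions, like the classical condition $\|K(I-P_n)\|=O(\sqrt a)$ (see \cite{Gr,PV}), force $n$ to grow like a power of $1/a$. For $a=0$, convergence for all $y$ is equivalent to boundedness of $\Lambda(n,0)$. Natterer \cite{Na} gave a sufficient condition suited to finitely smoothing operators, and Seidman \cite{Se} constructed a divergent example in $\ell^2$. Abstract equivalent conditions are collected in \cite{Ki}.

We answer the question exactly for a class of convolution equations and for the test equation of \cite{IR}. Call $w\ge0$ \emph{admissible} if it is even, bounded, integrable, nonincreasing on $[0,\infty)$ and not zero almost everywhere. Let $W_\ell$ be the operator in $L^2(0,\ell)$ with kernel $\frac1{2\pi}\int w(\xi)e^{i\xi(t-t')}d\xi$. If $k(s,t)=\kappa(s-t)$, $s\in\RR$, then $T=W_1$ with $w=|\hat\kappa|^2$. Define
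\[
D(\ell):=\log\det(I+W_\ell/a),\qquad R(a):=D'(1),\qquad N(a):=\tr W_1(W_1+aI)^{-1}.
\]
The central result, Theorem~\ref{main}, implies that for $T=W_1$ and admissible $w$,
\be\label{law}
\log\Lambda(n,a)\sim\frac{R(a)}{2n}\qquad\text{when }N(a)\ll n\ll R(a).
\ee
The number $D(\ell)/2$ is the mutual information between a stationary Gaussian signal with spectral density $w$ and its observation on $(0,\ell)$ in white noise of intensity $a$. So \eqref{law} says that each bit of information per cell doubles $\Lambda$. The mesh is therefore governed by $R(a)$, which can be as large as the square of the effective dimension $N(a)$.

Section 3 gives three consequences for admissible $w$.
\begin{itemize}
\item If $N=o(R)$, then \eqref{it} converges for all $y$ exactly when $R(a_i)=O(n_i)$.
\item If $N\log R=o(R)$, then each real $C^1$ solution with nonzero slope at an endpoint has the threshold $R(a)=3n\log n$.
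\item With $a=0$ the method converges for all $y$ exactly when $w$ is doubling. Thus Seidman's phenomenon occurs for every admissible symbol that decays faster than all powers.
\end{itemize}
Section 4 treats noisy data. Section 5 treats the example $k=e^{-st}$, $y=t$ of \cite{IR} and other smooth kernels.

The instability is a Runge phenomenon, and the closest earlier results concern polynomials. A polynomial of degree $m$ that is bounded by one at $n$ equispaced points can have size $e^{cm^2/n}$ \cite{CR}. Precise bounds are in \cite{Ra}, and consequences for approximation are in \cite{PTK,AS}. Formula \eqref{law} is a counterpart for general symbols, with $R(a)$ in place of $m^2$. Our main tool, Lemma~\ref{fact}, is a feedback argument of the kind used for the Kalman filter and for characteristic functions of contractions. It yields an extrapolation bound related to the one for sparse Fourier sums in \cite{Zh}. It starts from the fact that a shift changes the norm only at the two ends of the interval; an infinitesimal form of this fact is used in \cite{CCSW}. The formula for $D'$ in Lemma~\ref{det} is classical, compare \cite{Du}.

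All inner products are assumed to be computed exactly. We write $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. In Section 2 the constants $c,C,C_0,C_1>0$ are absolute. Later $c$ and $C$ may depend on the equation and on $y$.

\section{Stability of the discretized equation}
We first replace $\Lambda$ by a quantity that has a variational description. For any $K$ and $a>0$ put $Q:=KP_nK^*$ and
\[
M(y;n,a):=\|(Q+aI)^{-1/2}Ky\|,\qquad M(n,a):=\sup_{\|y\|=1}M(y;n,a).
\]

\begin{lem}\label{abs}
One has
\be\label{var}
M(y;n,a)^2=\sup_{\varphi}\frac{|\langle y,K^*\varphi\rangle|^2}{\|P_nK^*\varphi\|^2+a\|\varphi\|^2}
=\min_{v\in V_n}\Big(\|v\|^2+\frac{\|K(y-v)\|^2}a\Big),
\ee
and the minimum is attained at $v=S_{n,a}y$. Both $M(y;n,a)$ and $\|S_{n,a}y\|$ are nonincreasing in $a$. For $s\ge0$,
\be\label{MS}
M(y;n,ae^s)^2-e^{-s}M(y;n,a)^2\le\|S_{n,a}y\|^2\le M(y;n,a)^2 .
\ee
\end{lem}
\begin{proof}
The denominator in \eqref{var} is $\langle(Q+aI)\varphi,\varphi\rangle$, which gives the first equality. The minimizer is $v=S_{n,a}y=P_nK^*(Q+aI)^{-1}Ky$. It satisfies
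\[
\|v\|^2=\langle Q(Q+aI)^{-2}Ky,Ky\rangle,\qquad K(y-v)=a(Q+aI)^{-1}Ky .
\]
The remaining claims follow from the spectral theorem and the inequality
\[
\frac1{t+a'}\le\frac t{(t+a)^2}+\frac a{a'(t+a)},\qquad t\ge0,\quad a'\ge a.\qedhere
\]
\end{proof}

In the rest of this section $T=W_1$ and $w$ is admissible. Let $\G$ be the Hilbert space of functions on $\RR$ with
\[
\|g\|_w^2:=\frac1{2\pi}\int\frac{|\hat g|^2}{w}\,d\xi<\infty ,
\]
where $\hat g=0$ wherever $w=0$. These functions lie in $L^2(\RR)$. Evaluation at $t$ is a bounded functional on $\G$ and is norm-continuous in $t$. Translations, reflections and complex conjugation preserve $\|g\|_w$. For an interval $J$ and an integer $j$ put
\[
[g]_J^2:=\int_J|g|^2+a\|g\|_w^2,\qquad
\mu_j(g):=h^{-1/2}\int_{jh}^{(j+1)h}g ,
\]
and for $j\ge1$ put $[g]_j^2:=\sum_{l=0}^{j-1}|\mu_l(g)|^2+a\|g\|_w^2$.

The quantities $M$ and $S_{n,a}$ depend only on $T$. So we may take $K=K_w:L^2(0,1)\to L^2(\RR)$, where $\widehat{K_wu}=\sqrt w\,\hat u$. Then \eqref{var} becomes
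\be\label{Mg}
M(y;n,a)=\sup_{g\in\G}\frac{|\langle y,g\rangle|}{[g]_n},\qquad M(n,a)=\sup_{g\in\G}\frac{\|g\|}{[g]_n},
\ee
with the norm and inner product of $L^2(0,1)$. We write $R=R(a)$, $N=N(a)$ and
\[
X:=\frac Rn,\quad b:=\frac1{2\pi}\int\frac{w\,d\xi}{w+a},\quad \Sigma:=\frac1{2\pi}\int\log\Big(1+\frac wa\Big)d\xi,\quad \nu:=1+b+\sqrt R .
\]

Put $B:=2\pi b$. By monotonicity, $w\le a$ outside $[-B,B]$. Split $g=g^\flat+g^\sharp$, with the spectra of the two terms inside and outside $[-B,B]$. Then
\be\label{split}
\|g^\sharp\|_{L^2(\RR)}^2\le a\|g\|_w^2,\qquad \sup|g^\sharp|^2\le2ab\|g\|_w^2,\qquad [g^\flat]\le3[g],
\ee
where $[\,\cdot\,]$ is any of the bracket norms. The same is true for any other $B$ such that $w\le a$ outside $[-B,B]$.

Let $A_\ell$ and $A^h_j$ be the operators in $\G$ of the forms $\int_0^\ell|g|^2$ and $\sum_{l=0}^{j-1}|\mu_l(g)|^2$. They are of trace class, and $A_j^h\le A_{jh}$. The nonzero eigenvalues of $A_\ell$ are those of $W_\ell$. Put $\Delta_j:=\log\det(I+A_j^h/a)$ and $Z_j:=\Delta_{j+1}-\Delta_j$.

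\begin{lem}\label{det}
(a) One has
\[
R_\ell:=D'(\ell)=\sup_g\frac{|g(\ell)|^2}{[g]_{(0,\ell)}^2},\qquad e^{Z_j}=1+\sup_g\frac{|\mu_j(g)|^2}{[g]_j^2}.
\]
The quantities $R_\ell$ and $Z_j$ are nonincreasing in $\ell$ and $j$, while $\ell R_\ell$ is nondecreasing. The function $R(a)$ is continuous and nonincreasing.

(b) One has $N\ge b$ and $R\ge\Sigma$. In particular $R(a)\to\infty$ as $a\to0$.

(c) If $0\le A\le A'$ are of trace class and $A'+aI\le\varkappa(A+aI)$ with $\varkappa\ge1$, then
\[
0\le\log\det(I+A'/a)-\log\det(I+A/a)\le(1+\log\varkappa)\tr A'(A'+aI)^{-1}.
\]
\end{lem}
\begin{proof}
(a) The operators $dA_\ell/d\ell$ and $A^h_{j+1}-A^h_j$ have rank one, with forms $|g(\ell)|^2$ and $|\mu_j(g)|^2$. This gives both formulas, and hence the claim about $R(a)$. Translation invariance shows that $R_\ell$ and $Z_j$ do not increase.

The map $g\mapsto\sqrt\ell\,g(\ell\,\cdot)$ turns the problem on $(0,\ell)$ into the problem on $(0,1)$ with the admissible symbol $w(\xi/\ell)$. We call this \emph{rescaling}. It preserves the norms, the determinants and the $\mu_j$, and the new values of $b$ and $R$ are $\ell b$ and $\ell R_\ell$. Since $w(\xi/\ell)$ is nondecreasing in $\ell$, so is $\ell R_\ell$.

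(b) Let $(\phi_j)$ be an orthonormal eigenbasis of $W_\ell$. The eigenvalues are $\frac1{2\pi}\int w|\hat\phi_j|^2$, and $\sum_j|\hat\phi_j|^2=\ell$. Jensen's inequality gives $N\ge b$ and $D(\ell)\ge\ell\Sigma$. Now let $\ell\to\infty$ in $D(\ell)\le D(1)+(\ell-1)R$.

(c) The difference equals $-\sum\log(1-t_j)$, where $t_j\in[0,1-1/\varkappa]$ are the eigenvalues of $(A'+aI)^{-1/2}(A'-A)(A'+aI)^{-1/2}$. Their sum is at most $\tr A'(A'+aI)^{-1}$, and $-\log(1-t)\le t(1-\log(1-t))$.
\end{proof}

The behavior of $g$ outside $(0,1)$ is recorded by two functions in the Hardy space $H^2$ of the unit disc:
\[
F_+(\zeta):=\sum_{j\ge0}\mu_{n+j}(g)\zeta^j,\qquad F_-(\zeta):=\sum_{j\ge0}\mu_{-1-j}(g)\zeta^j .
\]

\begin{lem}\label{fact}
Let $Z=Z_n$. There is a function $d$, holomorphic in the unit disc and real on $(-1,1)$, with $|d|\ge1$ and $d(0)=e^{Z/2}$, such that for every $g\in\G$
\be\label{dY}
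F_\pm=d\,Y_\pm,\qquad\|Y_\pm\|_{H^2}\le[g]_n .
\ee
There is a real $g$ with $[g]_n=1$ and
\be\label{extremal}
F_+=(e^{Z/2}d-1)/(e^Z-1)^{1/2}.
\ee
If $J$ and $J'$ are adjacent intervals of lengths $\ell$ and $s$, then
\be\label{extra}
\int_{J'}|g|^2\le e^{4\sqrt{R_\ell s}}\,[g]_J^2,\qquad g\in\G .
\ee
\end{lem}
\begin{proof}
Give $\G$ the norm $[\,\cdot\,]=[\,\cdot\,]_n$. Let $\psi$ represent the functional $\mu_n$, and write $\mu_n=\psi^*$. Then $\psi$ is real and $1+[\psi]^2=e^Z$. The shift $Ug=g(\cdot+h)$ has bounded powers, and
\be\label{shift}
[Ug]^2=[g]^2+|\mu_n(g)|^2-|\mu_0(g)|^2\le[g]^2+|\psi^*g|^2 .
\ee
Put $U_1:=U(I+\psi\psi^*)^{-1}=U-e^{-Z}U\psi\psi^*$. By \eqref{shift},
\[
[U_1g]^2\le[g]^2-e^{-Z}|\psi^*g|^2 .
\]
Summing this along the orbit of $g$ under $U_1$ shows that
\[
Y_+(\zeta):=e^{-Z/2}\psi^*(I-\zeta U_1)^{-1}g
\]
has $H^2$ norm at most $[g]$.

Let $x:=(I-\zeta U)^{-1}\psi$, so that $x-\psi=\zeta Ux$. The resolvent identity gives
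\[
F_+=\psi^*(I-\zeta U)^{-1}g=\big(1+e^{-Z}\psi^*(x-\psi)\big)e^{Z/2}Y_+=d\,Y_+,
\]
where $d:=e^{-Z/2}(1+\psi^*x)$. Clearly $d(0)=e^{Z/2}$. By \eqref{shift}, $[x-\psi]^2\le[x]^2+|\psi^*x|^2$. After expansion this reads $e^Z\le|1+\psi^*x|^2$, that is, $|d|\ge1$. Reflection gives \eqref{dY} for $F_-$. The choice $g=\psi/[\psi]$ gives \eqref{extremal}.

The function $\log|d|$ is harmonic and nonnegative. By Harnack's inequality,
\be\label{har}
\frac Z2\,\frac{1-|\zeta|}{1+|\zeta|}\le\log|d(\zeta)|\le\frac Z2\,\frac{1+|\zeta|}{1-|\zeta|}.
\ee
Hence, for $\lambda>0$,
\[
\sum_{j\ge0}|\mu_{n+j}(g)|^2e^{-2\lambda jh}\le e^{Z\coth(\lambda h/2)}[g]_n^2 .
\]
Let $n\to\infty$ with $w$ and $a$ fixed. Then $A_n^h\to A_1$ in norm, and $h^{-1/2}\mu_n$ tends in norm to evaluation at $1$. So $nZ_n\to R$, and
\[
\int_0^\infty e^{-2\lambda t}|g(1+t)|^2dt\le e^{2R/\lambda}[g]_{(0,1)}^2 .
\]
The choice $\lambda=\sqrt{R/s}$ proves \eqref{extra} for $J=(0,1)$ and $J'=(1,1+s)$. Rescaling, translation and reflection give the general case.
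\end{proof}

The next lemma bounds $M$ without the sharp constant.

\begin{lem}\label{crude}
(a) If $n\ge C_1\nu$, then $\log(1+M(n,a))\le C(1+X)$.

(b) One has $c\nu\le1+N\le C\nu$.

(c) One has $R\le C\big(1+\Sigma+\log_+^2(w(0)/a)\big)$.
\end{lem}
\begin{proof}
We begin with a weighted Bernstein inequality. Let $R':=R+8$ and $1/R'\le x\le1/8$. For $\im z>0$ define, with principal square roots,
\[
\Phi(z):=\frac{8\sqrt{R'}}x\int_x^{2x}\big(\sqrt{z-1+u}+\sqrt{u-z}\big)\,du .
\]
For real $t$ put
\[
\omega(t):=e^{-\re\Phi(t+i0)},\qquad \rho(t):=B+\Big(\frac{R'}{x+\min(|t|,|1-t|)}\Big)^{1/2}.
\]
Then $\re\Phi\ge0$ and $|\Phi'(z)|\le C\rho(\re z)$. Since $1/\rho(t)\le x+\min(|t|,|1-t|)$, the values of $\rho$ on $I_t:=\{t':|t'-t|\le1/(2\rho(t))\}$ are comparable with $\rho(t)$.

The weight $\omega$ equals $1$ on $J:=[2x,1-2x]$, and $\omega\ge e^{-8\sqrt{2xR'}}$ on $[0,1]$. Outside $[0,1]$ one has
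\[
\omega(t)^2\le\exp\big(-8\sqrt{2R\operatorname{dist}(t,J)}\big).
\]
As $R_{|J|}\le2R$, estimate \eqref{extra} and integration by parts give
\be\label{out}
\int_{\RR\setminus[0,1]}|g\omega|^2\le4[g]_J^2 .
\ee

Let $g\in\G$ have spectrum in $[-B,B]$. The functions $g(z)e^{iBz-\Phi(z)}$ and $\overline{g(\bar z)}e^{iBz-\Phi(z)}$ belong to $H^2$ of the upper half-plane, with norm $\|g\omega\|_{L^2(\RR)}$. Let $\phi$ be the larger of their vertical maximal functions. Then $\|\phi\|_{L^2(\RR)}\le C\|g\omega\|_{L^2(\RR)}$. In the disc with diameter $I_t$ one has $|g(z)|\omega(t)\le C\phi(\re z)$. The area form of Cauchy's estimate therefore gives
\[
|g'(t)\omega(t)/\rho(t)|^2\le C\rho(t)\int_{I_t}\phi^2 .
\]
Integrate in $t$ and use Fubini's theorem and \eqref{out}. This yields
\be\label{bern}
\|g'\omega/\rho\|^2\le C\big(\|g\omega\|^2+a\|g\|_w^2\big),
\ee
where the unmarked norms are those of $L^2(0,1)$.

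(a) Fix a small absolute $\epsilon>0$ and take $x=\max(1/R',h^2R'/\epsilon^2)$. If $C_1$ is large, then $x\le1/8$ and $h\rho\le2\epsilon$. So $\omega$ varies by a bounded factor on each cell, and Poincar\'e's inequality gives
\[
\|(g-P_ng)\omega\|\le C\epsilon\|g'\omega/\rho\| .
\]
For small $\epsilon$, this and \eqref{bern} imply $\|g\omega\|\le C[g]_n$. Since $\sqrt{xR'}\le C(1+X)$, we get $\|g\|\le e^{C(1+X)}[g]_n$. By \eqref{split} this extends to all $g\in\G$.

(b) Take $x=1/R'$, so that $\omega\ge c$ on $[0,1]$. For $t\in[0,1]$ and $I=I_t\cap[0,1]$,
\[
|g(t)|^2\le2|I|^{-1}\int_I|g|^2+2|I|\int_I|g'|^2\le C\rho(t)[g]_{(0,1)}^2
\]
by \eqref{bern}. By \eqref{split} the resulting bound holds for all $g\in\G$. Thus
\[
N=\int_0^1\sup_g\frac{|g(t)|^2}{[g]_{(0,1)}^2}\,dt\le C\int_0^1\rho\le C\nu .
\]
For the converse, \eqref{extra} allows us to apply Lemma~\ref{det}(c) to $A_{1/2}\le A_1$ with $\varkappa=1+e^{4\sqrt R}$. We get
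\[
R/2\le D(1)-D(1/2)\le CN(1+\sqrt R).
\]
Hence $\sqrt R\le C(1+N)$. Also $b\le N$.

(c) By concavity $R\le D(1)=\int_a^\infty N(\alpha)\,d\alpha/\alpha$. Likewise $\Sigma=\int_a^\infty b(\alpha)\,d\alpha/\alpha$. For $a\le\alpha\le w(0)$ use $N(\alpha)\le C(1+b(\alpha)+\sqrt R)$. For $\alpha\ge w(0)$ use $N(\alpha)\le\tr T/\alpha\le2b(\alpha)$. This gives $R\le C\Sigma+C(1+\sqrt R)\log_+(w(0)/a)$, and (c) follows.
\end{proof}

In the next two lemmas $n\ge C_0\nu$, where $C_0$ is sufficiently large, and
\[
\eta:=\sqrt{\nu/n},\qquad p:=\lceil\eta n\rceil .
\]

\begin{lem}\label{ZX}
Let $s\ge0$, and let $Z_j(ae^s)$ denote $Z_j$ computed with the parameter $ae^s$. Then
\[
|Z_j(ae^s)-X|\le C\eta(1+X+s),\qquad n\le j\le n+p .
\]
\end{lem}
\begin{proof}
Let $n/2\le j\le2n$. Rescaling $(0,jh)$ gives a problem with $j$ cells in which $\nu$ and $X$ are at most $2\nu$ and $4X$. Apply Lemma~\ref{det}(c) to $A_j^h\le A_{jh}$ with $\varkappa=1+M^2$, where $M$ belongs to the rescaled problem. By Lemma~\ref{crude},
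\[
0\le D(jh)-\Delta_j(a)\le C\nu(1+X).
\]
Differentiation in $s$ gives $0\le\Delta_j(a)-\Delta_j(ae^s)\le C\nu s$. Hence
\[
0\le D(jh)-\Delta_j(ae^s)\le E:=C\nu(1+X+s).
\]
Now compute $Z_j$ and $\Delta_j$ at $ae^s$. Lemma~\ref{det}(a) yields
\begin{align*}
pZ_n&\le\Delta_n-\Delta_{n-p}\le phR_{1-ph}+E\le pX/(1-ph)+E,\\
pZ_{n+p}&\ge\Delta_{n+2p}-\Delta_{n+p}\ge phR_{1+2ph}-E\ge pX/(1+2ph)-E .
\end{align*}
It remains to note that $ph\le2\eta$, that $\nu/p\le\eta$, and that $Z_j$ is monotone.
\end{proof}

We can now describe the boundary layers that cause the instability.

\begin{lem}\label{layer}
Let $g\in\G$ have spectrum in $[-B,B]$, let $[g]_n\le1$, and put $Z=Z_n$. Then
\be\label{neg}
\log|F_\pm(-e^{-\lambda})|\le\tfrac Z2\tanh\lambda+\Gamma,\qquad\lambda>0,
\ee
where $\Gamma:=C(1+\log(1+X)+\eta X)$. On $(0,1)$ one has $g=g_0+g_++g_-$, where $\|g_0\|\le\pi/2$,
\be\label{gplus}
g_+(1-hu)=\frac1{\pi\sqrt h}\int_0^\infty\frac{F_+(-e^{-\lambda})}{1+e^\lambda}\,\frac{\partial}{\partial u}\big(e^{-\lambda u}\sin\pi u\big)\,d\lambda ,
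\ee
and $g_-(hu)$ is given by the same integral with $F_-$. Consequently,
\be\label{decay}
|g_+(1-hu)|+|g_-(hu)|\le\frac{Ce^{\Gamma}e^{Z/2}}{\sqrt h\,(1+u)},
\ee
and the factor $e^{Z/2}$ may be omitted when $u\ge Z$.
\end{lem}
\begin{proof}
For large $C_0$ one has $hB\le\pi/4$. Also $2Z\le\nu$, by Lemma~\ref{ZX} and $X\le\nu^2/n$. The series $m(\theta):=\sum_{j\in\mathbb Z}\mu_j(g)e^{-ij\theta}$ vanishes for almost all $\theta$ with $\pi/4<|\theta|\le\pi$, and
\be\label{rec}
\sqrt h\,g(h\tau)=\frac1{2\pi}\int_{-\pi}^\pi m(\theta)\frac{i\theta}{e^{i\theta}-1}e^{i\theta\tau}d\theta .
\ee
Because $m$ vanishes there, $F_+$ continues analytically across the arc $|\arg\zeta|>\pi/4$ of the unit circle. The continuation is
\be\label{cont}
F_+(\zeta)=-\sum_{j=1}^n\mu_{n-j}(g)\zeta^{-j}-\zeta^{-n-1}F_-(1/\zeta),\qquad|\zeta|>1 .
\ee
By \eqref{dY} and $\log_+t\le t^2/2$, the mean of $\log_+|F_\pm|$ over any circle $|\zeta|=r\le1$ is at most $(Z+1)/2$. By \eqref{cont}, the mean of $\log_+|F_+|$ is at most $Z/2+C$ when $r>1$.

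Put $\epsilon:=\max(\eta,1/(2+X))$ and
\[
\Omega:=\{\zeta:\ -1<\log|\zeta|<\epsilon,\ \ \pi/3<\arg\zeta<5\pi/3\}.
\]
The sub-mean value inequality on discs of a fixed radius gives $\log|F_+|\le C(1+Z)$ on $\overline\Omega$. On the circle $|\zeta|=e^\epsilon$ a much better bound holds. Indeed, $n\epsilon^2\ge\nu\ge2Z$, so $\frac Z2\coth\frac\epsilon2\le n\epsilon$. Then \eqref{dY}, \eqref{har} and \eqref{cont} give $|F_+|\le C\epsilon^{-1/2}$ on this circle.

At a point $e^{i\theta}$ with $\cos\theta\le0$, the other three sides of $\Omega$ have harmonic measure at most $C\epsilon$. The two-constants theorem gives
\[
\log|F_+(e^{i\theta})|\le C\big(1+\log(1/\epsilon)+\epsilon(1+Z)\big)\le\Gamma-1,\qquad\cos\theta\le0 .
\]
On the half-circle $\cos\theta\ge0$, the Poisson kernel of the point $-e^{-\lambda}$ is at most $\tanh\lambda$. The Poisson inequality for $F_+\in H^2$ now gives
\[
\log|F_+(-e^{-\lambda})|\le\Gamma-1+\tfrac{Z+1}2\tanh\lambda .
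\]
This proves \eqref{neg} for $F_+$, and reflection proves it for $F_-$.

Define $g_0,g_+,g_-$ by keeping in \eqref{rec} the terms of $m$ with $0\le j<n$, with $j\ge n$ and with $j<0$. Plancherel's theorem gives $\|g_0\|\le\pi/2$. For $u>0$,
\[
\sqrt h\,g_+(1-hu)=\frac1{2\pi}\int_{-\pi}^\pi F_+(e^{-i\theta})\frac{i\theta}{e^{i\theta}-1}e^{-i\theta u}d\theta .
\]
Move the contour to the rays $\theta=\pm\pi-i\lambda$, $\lambda>0$. To justify this, first replace $F_+(\zeta)$ by $F_+(r\zeta)$, and then let $r\to1$ using \eqref{neg}. The result is \eqref{gplus}. Reflection gives the formula for $g_-$.

The derivative in \eqref{gplus} is at most $(\lambda+\pi)e^{-\lambda u}$ in modulus, which proves \eqref{decay}. For $u\ge Z$ use $\frac Z2\tanh\lambda\le\lambda u/2$.
\end{proof}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $w$ be admissible, $T=W_1$, $a>0$ and $n\ge C(1+N(a))$. Put
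\[
X=\frac{R(a)}n,\qquad\mathcal E=1+\sqrt X+X\sqrt{\frac{1+N(a)}n}.
\]
Then
\be\label{mainest}
\Big|\log\big(1+\Lambda(n,a)\big)-\frac X2\Big|\le C\mathcal E .
\ee
Moreover, for every $s\ge0$,
\be\label{Mest}
\Big|\log\big(1+M(n,ae^s)\big)-\frac X2\Big|\le C\mathcal E+Cs\sqrt{\frac{1+N(a)}n}.
\ee
\end{thm}
\begin{proof}
By Lemma~\ref{crude}(b) we may replace $1+N$ by $\nu$. Lemma~\ref{layer}, \eqref{Mg} and \eqref{split} give
\[
M(n,ae^s)\le M(n,a)\le Ce^{Z_n/2+\Gamma}.
\]
With Lemma~\ref{ZX} this is the upper bound in \eqref{Mest}.

For the lower bound, form the bracket norms with $ae^s$. By \eqref{extra} and $R(ae^s)\le R(a)$,
\[
|\mu_n(g)|^2\le\int_1^{1+h}|g|^2\le e^{4\sqrt X}[g]_{(0,1)}^2\le e^{4\sqrt X}\big(1+M(n,ae^s)^2\big)[g]_n^2 .
\]
The supremum of $|\mu_n(g)|^2/[g]_n^2$ is $e^{Z_n(ae^s)}-1$. Lemma~\ref{ZX} now completes the proof of \eqref{Mest}.

Finally, choose $e^s=(1+M(n,a))^2$. Then $s\le C(1+X)$, and \eqref{MS} gives
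\be\label{sand}
M(n,ae^s)-1\le\Lambda(n,a)\le M(n,a).
\ee
So \eqref{mainest} follows from \eqref{Mest}.
\end{proof}

\section{Convergence of the iterative scheme}
In this section $n_i\to\infty$, $0<a_i\to0$ and $z_i:=S_{n_i,a_i}y$. The iterates \eqref{it} are weighted means of the $z_i$, and $(1-q)z_i=u_i-qu_{i-1}$. So $u_i\to y$ if and only if $z_i\to y$. If $\|z_i\|\to\infty$, then the iterates are unbounded. It is therefore enough to study $z_i$. In proofs we often drop the index $i$.

\begin{lem}\label{red}
Let $K$ be any bounded operator and let $y\perp\mathcal N(K)$. Then $z_i-S_{n_i,a_i}(y-P_{n_i}y)\to y$. In particular $z_i\to y$ if
\be\label{suff}
M(y-P_{n_i}y;n_i,a_i)\to0 .
\ee
Convergence for all $y\perp\mathcal N(K)$ is equivalent to $\sup_i\Lambda(n_i,a_i)<\infty$. For injective $K$ this equivalence also holds with $a_i=0$.
\end{lem}
\begin{proof}
The element $v=S_{n,a}P_ny$ minimizes $\|K(v-P_ny)\|^2+a\|v\|^2$ over $V_n$. Comparison with $P_ny$ gives $\|v\|\le\|y\|$ and $Kv\to Ky$. Every weak limit point of $v$ is thus the minimal-norm solution $y$, and the bound on the norms makes the convergence strong. For $a=0$ one has $v=P_ny$. The other claims follow from \eqref{MS} and the uniform boundedness principle.
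\end{proof}

\begin{lem}\label{smooth}
Let $T=W_1$ with $w$ admissible. Let $n\to\infty$, and let $a$ and $s\ge0$ depend on $n$ so that $\nu/n\to0$, $X/\log n\to\beta\in(0,\infty)$ and $s=O(\log n)$. Put $r:=y-P_ny$.

(a) If $y$ is Lipschitz, then $M(r;n,a)\le n^{(\beta-3)/2+o(1)}+C/n$.

(b) If $y\in C^1[0,1]$ is real and $|y'(0)|+|y'(1)|>0$, then
\[
M(r;n,ae^s)\ge n^{(\beta-3)/2-o(1)}-C/n .
\]
\end{lem}
\begin{proof}
In both cases $\sup|r|\le C/n$ and $\Gamma=o(\log n)$.

(a) By \eqref{decay} and Lemma~\ref{ZX}, $\|g_\pm\|_{L^1(0,1)}\le n^{(\beta-1)/2+o(1)}$. Now use \eqref{Mg} and \eqref{split}.

(b) By symmetry we may assume $y'(1)>0$. We work with the parameter $ae^s$ on the longer interval $(-ph,1)$, which has $n+p$ cells. This moves the left boundary layer away from $(0,1)$. After translation and rescaling, Lemma~\ref{layer} applies there with $\Gamma=o(\log n)$. By Lemma~\ref{ZX} the value of $Z$ is
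\[
Z=Z_{n+p}(ae^s)=(\beta+o(1))\log n .
\]

Let $B$ correspond to $ae^s$. By \eqref{split}, replacing $w$ by $w1_{[-B,B]}$ changes $Z$ by $O(1)$. Take the function $g$ of \eqref{extremal} for this truncated symbol and the longer interval. It satisfies the hypotheses of Lemma~\ref{layer} on that interval, and $[g]_n\le1$. Since $d\ge1$ on $(-1,1)$, formulas \eqref{extremal} and \eqref{har} show that
\be\label{pos}
F_+(-e^{-\lambda})>0\quad(\lambda>0),\qquad F_+(-e^{-\lambda})\ge ce^{Z/2}\quad(\lambda\ge\log Z).
\ee

We estimate $\int_0^1gr$. The term $g_0$ contributes $O(1/n)$. So does $g_-$, by the last statement of Lemma~\ref{layer}, because $p\ge\sqrt n>Z$. By \eqref{gplus}, $g_+$ has mean zero on every cell. Integration by parts therefore gives
\be\label{pair}
\int_0^1g_+r=\int_0^1g_+y=\frac{h^{3/2}}\pi\int_0^\infty\frac{F_+(-e^{-\lambda})}{1+e^\lambda}\,\Psi(\lambda)\,d\lambda,
\ee
where
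\[
\Psi(\lambda):=\int_0^ne^{-\lambda u}\sin(\pi u)\,y'(1-hu)\,du .
\]
One has $|\Psi(\lambda)|\le C\min(n,1/\lambda)$. By \eqref{neg}, the range $\lambda\le1$ contributes at most $n^{(\beta/2)\tanh1+o(1)}$ to the last integral in \eqref{pair}.

Since $|\sin\pi u|\le\pi u$ and $y'$ is continuous,
\[
\Psi(\lambda)=\frac{\pi(y'(1)+o(1))}{\lambda^2+\pi^2}\qquad\text{uniformly for }\lambda\ge1 .
\]
By \eqref{pos}, the range $\lambda\ge1$ contributes at least $ce^{Z/2}/(Z\log^2Z)=n^{\beta/2-o(1)}$. This dominates, and \eqref{Mg} gives (b).
\end{proof}

To cover kernels that are not convolutions, we consider operators $K$ such that, for some $\sigma\in(0,1]$ and all $u$,
\be\label{hol}
\|Ku\|\le C\|K_wu\|^\sigma\|u\|^{1-\sigma},\qquad\|K_wu\|\le C\|Ku\|^\sigma\|u\|^{1-\sigma}.
\ee
Such operators are injective, because $K_w$ is. If $T=W_1$, then \eqref{hol} holds with $\sigma=1$. The functions $R$, $N$ and $\nu$ always refer to $w$.

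\begin{thm}\label{conv}
Let $w$ be admissible and let $K$ satisfy \eqref{hol}. If $\sigma<1$, assume also that $R(a^2)=O(R(a))$ as $a\to0$.

(a) Suppose $N(a)=o(R(a))$ as $a\to0$. Then $z_i\to y$ for every $y\in L^2(0,1)$ if and only if $R(a_i)=O(n_i)$.

(b) Suppose $N(a)\log R(a)=o(R(a))$ as $a\to0$. If $y$ is Lipschitz and
\[
\limsup_{i\to\infty}\frac{R(a_i^{1/\sigma})}{n_i\log n_i}<3,
\]
then $z_i\to y$. If $y\in C^1[0,1]$ is real, $|y'(0)|+|y'(1)|>0$ and
\[
\liminf_{i\to\infty}\frac{R(a_i^{\sigma})}{n_i\log n_i}>3,
\]
then $\|z_i\|\to\infty$. For such $y$ one also has $\|S_{n,0}y\|\to\infty$ as $n\to\infty$.

Under either sufficient condition for convergence, \eqref{suff} holds.
\end{thm}
\begin{proof}
Write $M_K$ and $M_w$ for the quantities that belong to $K$ and $K_w$. By \eqref{hol} and Young's inequality,
\[
a^{-1}\|Ku\|^2\le C\big(\|u\|^2+a^{-1/\sigma}\|K_wu\|^2\big),
\]
and the same holds with $K$ and $K_w$ interchanged. The minimum in \eqref{var} then gives
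\be\label{cmp}
\begin{split}
M_K(y;n,a)&\le C\big(\|y\|+M_w(y;n,a^{1/\sigma})\big),\\
M_w(y;n,a^\sigma)&\le C\big(\|y\|+M_K(y;n,a)\big).
\end{split}
\ee
The numbers $R(a^\sigma)$, $R(a)$ and $R(a^{1/\sigma})$ have the same order as $a\to0$.

(a) If $R(a)=O(n)$, then $\nu(a^{1/\sigma})=o(n)$. Lemma~\ref{crude}(a) and \eqref{cmp} show that $M_K(n,a)$ is bounded, and \eqref{suff} follows.

Suppose instead that $R(a)/n\to\infty$ along a subsequence. Fix $X>0$ and choose $\alpha\ge a$ with $R(\alpha^\sigma)=Xn$. Then $\alpha\to0$. By what was just proved, $e^s:=(1+M_K(n,\alpha))^2$ is bounded. Inequality \eqref{sand} holds for any $K$. Together with monotonicity and \eqref{cmp} it gives
\[
1+\Lambda(n,a)\ge M_K(n,\alpha e^s)\ge cM_w(n,\alpha^\sigma e^{\sigma s})-1 .
\]
By \eqref{Mest}, $\liminf\log(1+\Lambda(n,a))\ge X/2-C(1+\sqrt X)$ along the subsequence, with $C$ independent of $X$. Since $X$ is arbitrary, $\Lambda(n_i,a_i)$ is unbounded. Now apply Lemma~\ref{red}.

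(b) Put $r=y-P_ny$. The hypothesis implies that $\nu=o(n)$ at every parameter for which $R$ has order $n\log n$.

In the first case choose $\beta<3$ above the upper limit, and $\alpha\le a$ with $R(\alpha^{1/\sigma})=\beta n\log n$. Then $M_K(r;n,a)\le M_K(r;n,\alpha)\to0$ by \eqref{cmp} and Lemma~\ref{smooth}(a).

In the second case choose $\beta>3$ below the lower limit, and $\alpha\ge a$ with $R(\alpha^\sigma)=\beta n\log n$. If $a=0$, any $\beta>3$ will do. Put $e^s:=(1+M_K(n,\alpha))^2$. Then $s=O(\log n)$ by Lemma~\ref{crude}(a) and \eqref{cmp}. By \eqref{MS}, \eqref{cmp} and Lemma~\ref{smooth}(b),
\[
\|S_{n,a}r\|\ge M_K(r;n,\alpha e^s)-\|r\|\ge cM_w(r;n,\alpha^\sigma e^{\sigma s})-2\|r\|\to\infty .
\]
Finally, $\|S_{n,a}P_ny\|\le\|y\|$.
\end{proof}

We next decide for which symbols the discretization alone gives a convergent method.

\begin{thm}\label{doub}
Let $T=W_1$ with $w$ admissible. The following are equivalent.

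(a) $S_{n,0}y\to y$ as $n\to\infty$ for every $y\in L^2(0,1)$.

(b) The same holds along $n=2^m$.

(c) There is $c>0$ such that $w(2\xi)\ge cw(\xi)$ for all $\xi>0$.
\end{thm}
\begin{proof}
Suppose $w\le a$ outside $[-B,B]$. Mark with a tilde the quantities that belong to the admissible symbol $\tilde w=w1_{[-B,B]}$. By \eqref{split},
\be\label{trunc}
\tilde M(n,a')\le M(n,a')\le3\tilde M(n,a')+1,\qquad a'\ge a .
\ee

Assume (c). Take $B=\epsilon n$ and $a=w(B)$, where $\epsilon:=1/(2C_1)$. By (c) there is $\gamma$ such that $w(\xi)/a\le C(B/\xi)^\gamma$ for $0<\xi\le B$. Hence $\tilde\Sigma=O(n)$ and $\log(w(0)/a)=O(\log n)$. Lemma~\ref{crude}(c) gives $\tilde R=O(n)$. Since $\tilde b\le\epsilon n$, we have $n\ge C_1\tilde\nu$ for large $n$. By Lemma~\ref{crude}(a) and \eqref{trunc}, $\Lambda(n,a)$ is bounded. For $v\in V_n$,
\[
\langle Tv,v\rangle\ge\frac{w(\pi n)}{2\pi}\int_{-\pi n}^{\pi n}|\hat v|^2\ge\frac4{\pi^2}w(\pi n)\|v\|^2\ge ca\|v\|^2 .
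\]
Therefore $S_{n,0}=(I+a(P_nTP_n)^{-1})S_{n,a}$ is uniformly bounded. This proves (a), and (a) implies (b).

Assume that (c) fails. Then there are $\xi_i\ge c$ and $a_i>0$ with $a_i\ge w(2\xi_i)$ and $w(\xi_i)/a_i\to\infty$. Take $B=2\xi_i$ and $a=a_i$. Then
\[
\tilde b\le\xi_i,\qquad\tilde R\ge\tilde\Sigma\ge\frac{\xi_i}\pi\log\frac{w(\xi_i)}{a_i},
\]
so $\tilde\nu/\tilde R\to0$. Fix $X>0$, and let $n$ be a power of $2$ with $X\le\tilde R/n\le2X$. The constants in \eqref{Mest} are absolute, so that estimate applies to the varying symbols $\tilde w$. With \eqref{trunc} it shows that $e^s:=(1+M(n,a))^2$ is bounded as $i\to\infty$. Now \eqref{sand}, \eqref{trunc} and \eqref{Mest} give
\[
\liminf_{i\to\infty}\log\big(1+\Lambda(n,0)\big)\ge X/2-C(1+\sqrt X).
\]
Since $X$ is arbitrary, (b) fails.
\end{proof}

\section{A discrepancy-type principle}
The mesh conditions above also suffice for noisy data $f_\delta$ with $\|f_\delta-f\|\le\delta$. Let $a_i=\alpha_0q^i$ and $n_i\to\infty$, and define
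\begin{gather*}
z_i^\delta:=(P_{n_i}TP_{n_i}+a_iI)^{-1}P_{n_i}K^*f_\delta,\qquad u_i^\delta:=qu_{i-1}^\delta+(1-q)z_i^\delta,\\
G_i:=qG_{i-1}+(1-q)\|Kz_i^\delta-f_\delta\|,
\end{gather*}
with $u_0^\delta=0$ and $G_0=0$. Fix $\tau>1$, and let $i_\delta$ be the first $i\ge1$ with $G_i\le\tau\delta$. This is the rule of \cite{IR}, with $\tau\delta$ in place of the threshold $C\delta^\varepsilon$ used there.

\begin{thm}\label{noise}
If $0\ne y\perp\mathcal N(K)$ and \eqref{suff} holds, then $i_\delta$ is finite and $u_{i_\delta}^\delta\to y$ as $\delta\to0$.
\end{thm}
\begin{proof}
By \eqref{var}, $M(P_ny;n,a)\le\|y\|$. Hence \eqref{suff} gives
\[
\|z_i\|^2+a_i^{-1}\|Kz_i-f\|^2=M(y;n_i,a_i)^2\le\|y\|^2+o(1).
\]
Since $z_i\to y$, it follows that $\|Kz_i-f\|=o(\sqrt{a_i})$. The identity $f_\delta-Kz_i^\delta=a_i(Q+a_iI)^{-1}f_\delta$ now yields
\[
\frac{(1-q)a_i\|f_\delta\|}{\|K\|^2+a_i}\le G_i\le\delta+\epsilon_i\sqrt{a_i},
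\]
where $\epsilon_i\to0$ and $\epsilon_i$ does not depend on $\delta$. So $i_\delta$ is finite and tends to infinity. From $G_{i_\delta-1}>\tau\delta$ we get $\delta/\sqrt{a_{i_\delta}}\to0$. Finally, $\|u_i^\delta-u_i\|\le\delta/(2\sqrt{a_i})$ and $u_i\to y$.
\end{proof}

\section{Examples}
Write $L=\log(1/a)$ and $L_i=\log(1/a_i)$. By Lemmas~\ref{det}(b) and \ref{crude}(b), the hypothesis $N\log R=o(R)$ holds whenever $b\log\Sigma=o(\Sigma)$. It therefore holds for every admissible $w$ with compact support. It also holds for $w=e^{-|\xi|^\gamma}$ with any $\gamma>0$, since then $b\asymp L^{1/\gamma}$ and $\Sigma\asymp L^{1+1/\gamma}$. Lemmas~\ref{det}(b) and \ref{crude}(c) give
\be\label{gev}
R(a)\asymp L^{1+1/\gamma}\qquad\text{for }w=e^{-|\xi|^\gamma},\quad0<\gamma\le1 .
\ee
Related bounds for log-determinants with these symbols are in \cite{JAT}.

In the next two theorems $K$ is the operator \eqref{eq} acting in $L^2(0,1)$. As before, $n_i\to\infty$ and $0<a_i\to0$.

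\begin{thm}\label{lap}
Let $k(s,t)=e^{-st}$.

(a) One has $z_i\to y$ for all $y$ if and only if $(L_i/\log L_i)^2=O(n_i)$.

(b) Let $y\in C^1[0,1]$ be real with $|y'(0)|+|y'(1)|>0$, for example $y(t)=t$. Put
\[
n_i^*:=\frac{L_i^2}{24\log^3L_i}.
\]
If $\liminf n_i/n_i^*>1$, then $z_i\to y$. If $\limsup n_i/n_i^*<1$, then $\|z_i\|\to\infty$.
\end{thm}
\begin{proof}
Take $w=1_{[-1,1]}$. We first check \eqref{hol} for every $\sigma<1$. Let $V$ be the entire function with $V(0)=0$ and $V'(z)=\int_0^1e^{-zt}u(t)\,dt$. Up to constants, $\|Ku\|$ and $\|K_wu\|$ are the $L^2$ norms of $V'$ on $[0,1]$ and on $[-i,i]$. Let $E$ be either segment. Then $\sup_E|V|\le\|V'\|_{L^2(E)}$, and $|V(z)|\le\varrho e^\varrho\|u\|$ for $|z|\le\varrho$.

For large $\varrho$, the harmonic measure of $E$ in $\{|z|<\varrho\}\setminus E$ is at least $\sigma$ on $|z|\le2$. The two-constants theorem and Cauchy's estimate give
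\[
\sup_{|z|\le1}|V'(z)|\le C\|V'\|_{L^2(E)}^\sigma\|u\|^{1-\sigma}.
\]
This proves \eqref{hol}.

Next we compute $R$. We use Widom's asymptotic formula \cite{Wi}: for fixed $\ell$, the eigenvalues of the kernel $\sin(t-t')/(\pi(t-t'))$ on $(0,\ell)$ satisfy
\[
\log\lambda_j(\ell)=-2j\log\frac{8j}{e\ell}+o(j),\qquad j\to\infty .
\]
Put $j_0:=L/(2\log L)$, fix $\epsilon>0$, and write
\[
D(\ell)-D(1)=\sum_j\log\frac{a+\lambda_j(\ell)}{a+\lambda_j(1)}.
\]
The terms with $j\le(1-\epsilon)j_0$ equal $2j\log\ell+o(j)+O(1)$. Those with $|j-j_0|<\epsilon j_0$ are $O(j)$. The remaining terms have bounded sum. Hence $D(\ell)-D(1)=(\log\ell+o(1))j_0^2$ for each $\ell$. Since $D$ is concave,
\[
R(a)\sim j_0^2=\frac{L^2}{4\log^2L}.
\]
Thus $R(a^{t})\sim t^2R(a)$ for each $t>0$, and $R(a_i)\sim3n_i^*\log n_i^*$. Apply Theorem~\ref{conv} with $\sigma$ close to $1$.
\end{proof}

\begin{thm}\label{other}
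(a) Let $k(s,t)=\kappa(s-t)$ with $\hat\kappa=e^{-|\xi|^\gamma}$, $0<\gamma\le1$. Then $z_i\to y$ for all $y$ if and only if $L_i^{1+1/\gamma}=O(n_i)$.

(b) Let $k$ be real-analytic in a neighborhood of $[0,1]^2$. If $L_i^2=O(n_i)$, then \eqref{suff} holds and $z_i\to y$ for all $y\perp\mathcal N(K)$.
\end{thm}
\begin{proof}
(a) Take $w=\hat\kappa$. Then $K=K_w^*K_w$, so $\|Ku\|\le\|K_wu\|\le\|u\|$ and $\|K_wu\|^2\le\|Ku\|\|u\|$. Thus \eqref{hol} holds with $\sigma=1/2$. Apply Theorem~\ref{conv}(a) and \eqref{gev}.

(b) Take $w=e^{-|\xi|}$. Write $k(s,t)=t^{-1}\sin t\,\phi_s(\sin t)$. The functions $\phi_s$ are holomorphic and uniformly bounded in a fixed neighborhood of $[0,\sin1]$. So there are polynomials $\pi_s$ of degree at most $m$ that approximate them on this segment with error $Ce^{-cm}$ and are bounded by $Ce^{Cm}$ on $[-1,1]$.

The function $g_s(t)=t^{-1}\sin t\,\pi_s(\sin t)$ has spectrum in $[-m-1,m+1]$, and $\|g_s\|_w\le Ce^{Cm}$. Since $|\int_0^1g_su|\le\|g_s\|_w\|K_wu\|$,
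\[
\|Ku\|\le Ce^{Cm}\|K_wu\|+Ce^{-cm}\|u\|,\qquad m=0,1,\dots .
\]
Optimizing over $m$ gives the first inequality in \eqref{hol} for some $\sigma>0$. Only this inequality was used to derive \eqref{suff} in the proof of Theorem~\ref{conv}(a). By \eqref{gev}, $R(a)\asymp L^2$, and the claim follows.
\end{proof}

Part (a) with $\gamma=1$ shows that the order $L^2$ in part (b) cannot be lowered: it is necessary for the kernel $1/(\pi(1+(s-t)^2))$.

\section{Conclusion}
For admissible symbols and $N(a)\ll n\ll R(a)$, the logarithm of the stability constant of the discretized equation is asymptotic to the information per cell, $R(a)/(2n)$. This leads to necessary and sufficient mesh conditions in the cases covered by Theorems~\ref{conv} and \ref{doub}. For the test problem of \cite{IR}, a number of Haar functions that is polylogarithmic in $1/a$ is enough, and its leading constant is determined. Below that number the computed solutions blow up, even for exact data and a linear solution.

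The results concern step functions on uniform meshes of an interval, with exactly computed matrices. The thresholds are asymptotic, and the borderline case $R(a)\sim3n\log n$ is not decided here.

\end{document}
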